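# Minimum Complexity Pursuit by a Volume Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jalali and Maleki showed that a signal of length $n$ and normalized Kolmogorov complexity $\kappa$ can be recovered from $\lceil\kappa\log n\rceil$ Gaussian measurements by choosing the least complex signal that fits them. The existing analyses combine a chi-square tail bound with a concentration theorem for the largest singular value of the measurement matrix. We give a short, self-contained proof that needs neither. We replace the matrix by the orthogonal projection with the same kernel, which cannot amplify quantization error. One probability estimate remains, and it follows by stretching a subset of the unit ball and comparing volumes.

## I. Introduction

Compressed sensing recovers a structured signal from fewer linear measurements than it has coordinates. Most guarantees concern one particular structure, such as sparsity or low rank. Jalali and Maleki [1] proved a guarantee that asks only that the quantized signal be printed by a short program. Their decoder, *minimum complexity pursuit* (MCP), returns the signal with the shortest such program among those that fit the measurements.

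The analysis in [1], and its refinements in [2], [3], must establish two things about the measurement matrix $A$.

1. It does not shrink any low-complexity vector too much. This uses a chi-square tail bound and a union bound.
2. It does not enlarge the quantization error of the decoder's output too much. That error depends on $A$, so this uses a concentration theorem for $\sigma_{\max}(A)$.

However, the set of signals that fit the measurements depends on $A$ only through its kernel. We may therefore analyze the orthogonal projection with that kernel instead. The second task then disappears, and the first can be done with a determinant.

Sections II and III fix the notation. Section IV states the results, and Section V relates them to earlier work. Section VI contains the entire proof of the main theorem. Section VII extends it to approximately simple signals, and Section VIII concludes.

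## II. Definitions

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for the unit ball of $\mathbb R^n$, $\log$ for the binary logarithm and $\ln$ for the natural one. The first $n$ terms of a sequence $x_o$ form the vector $x_o^n$.

Fix a binary expansion $0.b_1b_2\ldots$ of each number in $[0,1]$. For $x\in[0,1]^n$, the vector $[x]_m$ keeps the first $m$ bits of each coordinate. A *cell* is the set of all $x\in[0,1]^n$ with a given value of $[x]_m$. Two points of a cell differ by at most $2^{-m}$ in each coordinate, so

$$
\text{every cell has diameter at most } \sqrt n\,2^{-m}. \tag{1}
$$

## III. Kolmogorov complexity

Fix a universal computer, and let $K(w)$ be the length of a shortest binary program with output $w$. As in [1], put

$$
K^{[\cdot]_m}(x)=K([x]_m),\qquad x\in[0,1]^n .
$$

This is constant on each cell, and we call its value the complexity of the cell. For given $n$ and $m$, different cells need different programs. Hence

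$$
\text{fewer than } 2^{k+1} \text{ cells have complexity at most } k. \tag{2}
$$

The proof of the main theorem uses no other property of $K$.

## IV. Our contribution

Let $A$ be a $d\times n$ matrix, $1\le d\le n$, with independent $\mathcal N(0,1/d)$ entries. Given $A$ and $y_o=Ax_o^n$, MCP returns

$$
\hat x_o^n\in\arg\min\big\{K^{[\cdot]_m}(x):\ x\in[0,1]^n,\ Ax=y_o\big\}. \tag{3}
$$

A minimizer exists because $x_o^n$ is feasible and complexities are nonnegative integers. All bounds below hold however ties are broken.

Our contribution is a simpler proof of the main theorem of [1].

**Theorem 1** ([1, Theorem 1]). *Let $\kappa>0$, $m=\lceil\log n\rceil$ and $d=\lceil\kappa\log n\rceil$. If $x_o\in[0,1]^\infty$ satisfies*

$$
\limsup_{n\to\infty}\frac{K^{[\cdot]_m}(x_o^n)}{m}\le\kappa, \tag{4}
$$

*then for every $\epsilon>0$,*

$$
\lim_{n\to\infty}\mathrm P\big(\|x_o^n-\hat x_o^n\|^2>\epsilon\big)=0 .
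$$

*The same holds with $d=\lceil\kappa\ln n\rceil$.*

Two remarks on the statement. First, requiring $\kappa>0$ loses nothing. The $2^{m-1}$ values of $n$ that share a given $m$ yield distinct quantized vectors, and one of them has complexity at least $m-1$. So (4) forces $\kappa\ge1$. Second, [1] does not name the base of its logarithms. Either base is allowed in $d$. In $m$, the proof in [1] needs base 2, and the Appendix shows that the statement is false with base $e$.

The proof also gives a bound at every length and resolution.

**Corollary 1.** *Let $x_o^n\in[0,1]^n$, $m\ge1$, $1\le d\le n$ and $k=K^{[\cdot]_m}(x_o^n)$. For every $t\in(0,1)$,*

$$
\mathrm P\left(\|x_o^n-\hat x_o^n\|>\frac{n2^{-m}}{\sqrt{(1-t)d}}\right)\le 2^{k+1}e^{\frac d2(t+\ln(1-t))}.
$$

For a signal that is only within distance $\epsilon_n$ of a simple one, [1] uses the relaxed decoder

$$
\hat x_o^n\in\arg\min\big\{K^{[\cdot]_m}(x):\ x\in[0,1]^n,\ \|Ax-y_o\|\le\sigma_{\max}(A)\,\epsilon_n\big\}. \tag{5}
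$$

Our argument extends to it. Since $\sigma_{\max}(A)$ is part of the definition of (5), this extension does use a standard singular value estimate.

**Theorem 2.** *Let $m=\lceil\log n\rceil$ and $d=d_n\le n$. For each $n$, let $x_o^n\in\mathbb R^n$ lie within distance $\epsilon_n$ of some $\tilde x_o^n\in[0,1]^n$. Suppose that*

$$
K^{[\cdot]_m}(\tilde x_o^n)=O(d_n)\qquad\text{and}\qquad \epsilon_n=o\big(\sqrt{d_n/n}\big).
$$

*Then the output of (5) satisfies $\mathrm P(\|x_o^n-\hat x_o^n\|^2>\epsilon)\to0$ for every $\epsilon>0$.*

This includes the parameters of [1, Theorem 2], namely complexity at most $\kappa_nm$, $d_n=\lceil\kappa_n\log n\rceil$ and $\epsilon_n=o(d_n/n)$. We impose the complexity bound at $m=\lceil\log n\rceil$, which is where the proof in [1] uses it. The hypothesis printed there is a limit in $m$ for fixed $n$. Every rational vector satisfies it, so it gives no information at that resolution.

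## V. Related work

Counting short programs and taking a union bound goes back, for binary signals, to Donoho, Kakavand and Mammen [5]. Jalali and Maleki [1] introduced the quantized formulation and proved Theorem 1. With Baraniuk, they obtained finite-length and stable versions [2], [3]. The scale $\sqrt{d/n}$ in Theorem 2 already appears in [3].

The simplest earlier analysis of MCP that we know is that of [3, Theorem 2]. For a slightly different definition of the complexity $k$, it gives

$$
\mathrm P\left(\|x_o^n-\hat x_o^n\|>\Big(\frac{\sqrt{n/d}+2}{\sqrt{1-t}}+1\Big)\frac{\sqrt n}{2^m}\right)\le 2^ke^{\frac d2(t+\ln(1-t))}+e^{-d/2}.
$$

This already reduces the union bound of [1] from about $2^{2k}$ vectors to $2^k$. It still rests on both estimates listed in Section I, which supply the two terms on the right. Corollary 1 has no second term, and its error radius is just the leading part of the one above. The singular value theorem cannot simply be replaced there by the Frobenius norm. Doing so loses a factor of order $\sqrt d$, and the error bound in Theorem 1 no longer tends to zero.

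A decoder that searches a finite codebook can be analyzed with two chi-square bounds [4], because only the fixed quantization error of $x_o^n$ matters. That argument does not cover (3), where the position of the output inside its cell depends on $A$.

Several of our ingredients are classical.

- The inequality in Lemma 1 below is known. With $s^2=\beta d/n$ and $L^2=1/\beta$, it is the lower tail bound $e^{\frac d2(1-\beta+\ln\beta)}$ of Dasgupta and Gupta [6, Lemma 2.2]. They also exchange the random subspace for a random vector, and then optimize a Gaussian moment generating function.
- Enclosing a cone in a ball and comparing volumes is a familiar way to bound spherical caps [7, Lemma 2.2]. Our proof of Lemma 1 first applies a linear stretch. We know no reference for this variant, although it may be folklore.
- Covering a set by small pieces and testing one point from each is standard in embedding theorems; see, for example, [8].

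## VI. Proof of Theorem 1

Let $\Pi$ be the orthogonal projection onto the row space of $A$. Then $\ker\Pi=\ker A$, and $\Pi$ has rank $d$ almost surely.

**Lemma 1.** *For every nonzero $u\in\mathbb R^n$, every $s>0$ and every $L\ge1$,*

$$
\mathrm P\big(\|\Pi u\|\le s\|u\|\big)\le L^{-d}e^{(L^2-1)ns^2/2}.
$$

*Proof.* The law of the row space is rotation invariant, so the probability is the same for all $u\ne0$. We may therefore draw $u$ uniformly from $\mathcal B$, independently of $A$, and condition on $A$. It remains to bound the fraction of $\mathcal B$ occupied by

$$
\mathcal S=\{v\in\mathcal B:\ \|\Pi v\|\le s\|v\|\}.
$$

Let $T=I+(L-1)\Pi$, which stretches the row space by $L$ and fixes the kernel. Then $\det T=L^d$, and for $v\in\mathcal S$,

$$
\|Tv\|^2=\|v\|^2+(L^2-1)\|\Pi v\|^2\le1+(L^2-1)s^2\le e^{(L^2-1)s^2}.
$$

So $T\mathcal S$ lies in a ball of radius $e^{(L^2-1)s^2/2}$, and $L^d\operatorname{vol}\mathcal S\le e^{(L^2-1)ns^2/2}\operatorname{vol}\mathcal B$. ∎

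*Proof of Theorem 1.* Put $k=K^{[\cdot]_m}(x_o^n)$, and call a point $z$ *far* if $\|z-x_o^n\|^2>\epsilon$. From each cell of complexity at most $k$ that contains a far point, choose one far point. The chosen set $\mathcal Z$ does not depend on $A$, and $|\mathcal Z|<2^{k+1}$ by (2).

Suppose that $\hat x_o^n$ is far. Since $x_o^n$ is feasible, the cell of $\hat x_o^n$ has complexity at most $k$, so it contains some $z\in\mathcal Z$. Now $\Pi\hat x_o^n=\Pi x_o^n$, and $\Pi$ does not increase norms. By (1),

$$
\|\Pi(z-x_o^n)\|=\|\Pi(z-\hat x_o^n)\|\le\sqrt n\,2^{-m}\le s\|z-x_o^n\|,\qquad s=2^{-m}\sqrt{n/\epsilon}.
$$

Lemma 1 and a union bound over $\mathcal Z$ give

$$
\mathrm P\big(\|x_o^n-\hat x_o^n\|^2>\epsilon\big)\le 2^{k+1}L^{-d}\exp\left(\frac{(L^2-1)\,n^24^{-m}}{2\epsilon}\right). \tag{6}
$$

Take $L=3$. We have $2^m\ge n$ and $d\ge\kappa\ln n$, and (4) gives $2^k\le n^{\kappa+o(1)}$. The right side of (6) is therefore at most $2e^{4/\epsilon}\,n^{\kappa(1-\ln3)+o(1)}$, which tends to zero. ∎

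*Proof of Corollary 1.* Inequality (6) holds for all $m$ and all $d\le n$. Substitute $L^2=1/(1-t)$ and $\epsilon=L^2n^24^{-m}/d$. ∎

## VII. Proof of Theorem 2

We use the following estimate [9, Theorem II.13]. If $G$ is a $j\times n$ matrix of independent standard Gaussians and $j\le n$, then for $t>0$ each of the events

$$
\sigma_{\max}(G)>\sqrt n+\sqrt j+t,\qquad \sigma_{\min}(G)<\sqrt n-\sqrt j-t
$$

has probability at most $e^{-t^2/2}$.

Let $A'$ consist of the first $\lceil d/4\rceil$ rows of $A$, and let $\Pi'$ project orthogonally onto its row space. Apply the estimate to $\sqrt d\,A$ and $\sqrt d\,A'$ with $t=\sqrt n/5$. For large $n$, with probability at least $1-2e^{-n/50}$,

$$
\sigma_{\max}(A)\le2.2\sqrt{n/d},\qquad\sigma_{\min}(A')\ge0.25\sqrt{n/d}.
$$

On this event the constraint in (5) gives

$$
\|\Pi'(\hat x_o^n-x_o^n)\|\le\frac{\|A'(\hat x_o^n-x_o^n)\|}{\sigma_{\min}(A')}\le\frac{\sigma_{\max}(A)\,\epsilon_n}{\sigma_{\min}(A')}\le9\epsilon_n.
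$$

The vector $\tilde x_o^n$ is feasible, so $\hat x_o^n$ has complexity at most $k=K^{[\cdot]_m}(\tilde x_o^n)\le Cd$, for a constant $C$. The vectors $[\tilde x_o^n]_m$ are distinct for distinct $n$, so $k\to\infty$ and hence $d\to\infty$.

Choose $\mathcal Z$ as in Section VI, with this $k$. If the event above holds and $\hat x_o^n$ is far, then the point $z\in\mathcal Z$ in its cell satisfies

$$
\|\Pi'(z-x_o^n)\|\le r,\qquad r=n^{-1/2}+9\epsilon_n.
$$

Here $nr^2\le2+162n\epsilon_n^2=o(d)$. Apply Lemma 1 to $\Pi'$ with $s=r/\sqrt\epsilon$ and the constant $L=16^{C+1}$. A union bound yields

$$
\mathrm P\big(\|x_o^n-\hat x_o^n\|^2>\epsilon\big)\le2e^{-n/50}+2^{Cd+1}L^{-d/4}e^{o(d)}=2e^{-n/50}+2^{1-d}e^{o(d)}\to0. \qquad ∎
$$

## VIII. Conclusion

The recovery theorem for MCP follows from three facts: there are few short programs, an orthogonal projection does not increase distances, and stretching $d$ directions by $L$ multiplies volume by $L^d$. The Gaussian law is used only to ensure that the row space has dimension $d$ and a rotation invariant distribution.

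## Appendix: The base of the logarithm in $m$

This appendix is not used in the proofs above. The papers [2], [3] declare their logarithms to be natural, but their calculations use $2^{-m}\le1/n$. We show that Theorem 1 fails for $m=\lceil\ln n\rceil$, so that base 2 is the correct reading.

Choose bits $b_1,b_2,\ldots$ with $K(b_1\ldots b_j)\ge j/2$ for all large $j$. Fair coin tosses have this property almost surely, by counting programs and the Borel–Cantelli lemma. Let $x_o$ equal $b_i$ at position $2^i$ and zero elsewhere. Then $K^{[\cdot]_m}(x_o^n)=O(\log n)$, so (4) holds for some finite $\kappa$.

Take $n=2^j$, so that $d=O(j)$. The cell of the origin has complexity $O(\log j)$. If $\|x-x_o^n\|\le1/4$, then $b_1,\ldots,b_j$ can be read from $[x]_m$, so $x$ has complexity at least $j/2-O(\log j)$. For large $j$, MCP therefore errs by more than $1/4$ whenever the cell of the origin contains a feasible point.

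Put $h=2^{-m}=\Theta(n^{-\ln2})$, $c=(h/2,\ldots,h/2)$ and $v=x_o^n-c$. Then $\|v\|^2=O(j)$ and $A(c+\Pi v)=y_o$. It suffices to show that $\|\Pi v\|_\infty<h/2$ with probability tending to one.

By rotation invariance, $\mathrm E\|\Pi u\|^4=\mu\|u\|^4$ with $\mu$ independent of $u$. Averaging over a standard Gaussian $u$ shows that $\mu=\frac{d(d+2)}{n(n+2)}$. For the standard basis vectors $e_i$, we have $|(\Pi v)_i|\le\|\Pi e_i\|\,\|\Pi v\|$. The Cauchy–Schwarz inequality now gives

$$
\mathrm E\|\Pi v\|_\infty^2\le\Big(\sum_{i=1}^n\mathrm E\|\Pi e_i\|^4\Big)^{1/2}\big(\mathrm E\|\Pi v\|^4\big)^{1/2}=\sqrt n\,\mu\|v\|^2=O(j^3n^{-3/2}).
$$

This is $o(h^2)$ because $2\ln2<3/2$, and Markov's inequality completes the argument. ∎

## References

[1] S. Jalali and A. Maleki, "Minimum complexity pursuit," *Proc. 49th Allerton Conference on Communication, Control, and Computing*, 2011. arXiv:1110.3561.

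[2] S. Jalali, A. Maleki and R. Baraniuk, "Minimum complexity pursuit: Stability analysis," *Proc. IEEE Int. Symp. Inform. Theory*, 2012. arXiv:1205.4673.

[3] S. Jalali, A. Maleki and R. G. Baraniuk, "Minimum complexity pursuit for universal compressed sensing," *IEEE Trans. Inform. Theory*, vol. 60, 2014. Theorem numbers refer to arXiv:1208.5814.

[4] S. Jalali and A. Maleki, "From compression to compressed sensing," arXiv:1212.4210.

[5] D. L. Donoho, H. Kakavand and J. Mammen, "The simplest solution to an underdetermined system of linear equations," *Proc. IEEE Int. Symp. Inform. Theory*, 2006.

[6] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures & Algorithms*, vol. 22, pp. 60–65, 2003.

[7] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, MSRI Publications 31, Cambridge University Press, 1997.

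[8] K. Barański, Y. Gutman and A. Śpiewak, "Regularity of almost-surely injective projections in Euclidean spaces," arXiv:2301.11918.

[9] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, North-Holland, 2001, pp. 317–366.
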